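\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ms}{\mathsf}

\begin{document}
\title{A Sharp Factor of Two Between Noisy and Noiseless Links for Uniform Common Randomness Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In the two-source model with one-way communication, the uniform common randomness (UCR) capacity depends on the channel only through its transmission capacity. We ask whether this remains true with several links. We consider finite i.i.d.\ sources, free private randomness, and independent finite-alphabet links, each used for one block in a fixed order. For arbitrary channels whose capacities are positive, finite and equal to their optimistic capacities, we show that the UCR capacity is at most twice its value over noiseless links of the same capacities. The two values coincide for two terminals, whereas their ratio can be arbitrarily close to two for three terminals. We also show that the threshold rate at which a noiseless link can replace a discrete memoryless channel in every network, at every source sampling rate, is the largest Wyner common information between the input and the output of that channel.
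\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable on which separated terminals agree with high probability. Ahlswede and Csisz\'ar \cite{AC}, motivated in part by message identification \cite{AD}, determined how much of it two terminals can extract from correlated sources when one of them transmits over a discrete memoryless channel (DMC). Ezzine, Wiese, Deppe and Boche \cite{EWDB,EWDBj} extended the result to uniform CR (UCR) and arbitrary channels. In their formula the channel appears through a single number, its Verd\'u--Han capacity \cite{VH}. Any channel is therefore worth exactly as much as a noiseless link, or \emph{pipe}, of the same capacity.

There are good reasons to expect the same in a network. By the equivalence theorem of Koetter, Effros and M\'edard \cite{KEM}, a DMC can be exchanged for a pipe of equal capacity under any message demands. Jalali and Effros \cite{JE} proved this for the reconstruction of correlated sources as well. Venkatesan and Anantharam \cite{VA1,VA2} showed that channel noise can be turned into CR, but this advantage should disappear once the terminals have free private randomness. For two parties without sources, Garc\'ia-Patr\'on, Matthews and Winter \cite{GMW} indeed found no net gain from the noise of a classical channel. Equivalence is known to fail against a jammer \cite{KK}, and when the terminals must reproduce a prescribed joint distribution \cite{Cuff,HYAG}. CR generation involves neither. Its extension to general networks is listed as open in the recent survey \cite{survey}, and we know of no earlier treatment of the equivalence question for CR from correlated sources in a network.

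We show that the expectation is wrong, and we determine by how much. In our model the sources are finite and i.i.d., private randomness is free, and each finite-alphabet link carries one block in a fixed order. Suppose that every link has a positive finite capacity equal to its optimistic capacity; no stationarity, information stability or strong converse is required. Then noisy links yield at most twice as much UCR as the corresponding pipes. For two terminals they yield the same amount, whatever the number of rounds. With three terminals, a single DMC can bring the ratio arbitrarily close to two. Finally, we determine for every DMC the threshold rate at which a pipe can replace it in all networks, where the source may be sampled more slowly than the links are used. The threshold is given by Wyner's common information \cite{Wyner}. For example, a binary channel that erases half of its symbols beats, in a suitable network, any given pipe of less than one bit per use.

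\textit{Outline:} Section \ref{sec:model} gives the model and the results. Section \ref{sec:conv1} bounds the UCR capacity over arbitrary channels. Section \ref{sec:conv2} constructs the extremal networks and bounds what pipes can achieve in them. Section \ref{sec:direct} contains the direct proofs, and Section \ref{sec:concl} concludes.

\textit{Notation:} Logarithms are binary, $[n]=\{1,\dots,n\}$, and $A-B-C$ denotes a Markov chain. We write $\mathbf 1[\cdot]$ for an indicator and $D(\cdot\|\cdot)$ for relative entropy. Standard facts on types, the Slepian--Wolf theorem and the support lemma are used as in \cite{CK}.

\section{System Model and Definitions}\label{sec:model}
\subsection{System Model}
A \emph{network} has $m$ terminals, at least two of which are designated as \emph{targets}. Each terminal observes one component of a discrete memoryless multiple source with finite alphabets. The source emits one sample per $\ell$ channel uses, where the positive integer $\ell$ is part of the network. There are $r$ independent links. Link $i$ leads from one terminal to another and carries an arbitrary channel $\bs W_i=\{W_{i,n}\}_{n=1}^\infty$, whose alphabets are finite for each $n$. Several links may join the same two terminals, in either direction. A \emph{pipe of rate $R$} is the identity channel on $\lfloor 2^{nR}\rfloor$ symbols.

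\begin{definition}
A protocol of block-length $n$ proceeds as follows.
\begin{enumerate}
\item The initial view of terminal $v$ consists of $\lfloor n/\ell\rfloor$ source samples and a finite random variable $\xi_v$ of arbitrary distribution. The $\xi_v$ are independent of each other and of the source.
\item For $i=1,\dots,r$, the sender of link $i$ feeds a function of its current view into $W_{i,n}$. The output $Z_i$ is added to the view of the receiver.
\item Every target outputs a function of its final view, with values in a common alphabet $\mc K$.
\end{enumerate}
We denote the output of one fixed target by $K$.
\end{definition}

\subsection{Achievable Rate and Capacity}
We use the criteria of \cite{EWDB}.
\begin{definition}\label{def:ucr}
A rate $H$ is achievable if there is a constant $c$ such that, for all $\alpha,\beta,\delta>0$ and all large $n$, some protocol makes all targets agree with probability at least $1-\alpha$ and satisfies
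\[
|\mc K|\le 2^{cn},\qquad H(K)\ge\log|\mc K|-n\beta,\qquad H(K)>n(H-\delta).
\]
The UCR capacity $C_{UCR}$ is the supremum of the achievable rates. For $\bs R=(R_1,\dots,R_r)$, we write $\Gamma(\bs R)$ for the UCR capacity after each link $i$ is replaced by a pipe of rate $R_i$.
\end{definition}

Call a sequence of protocols \emph{$H$-good} if its disagreement probability tends to zero and
\begin{equation}\label{eq:good}
\max_{|\mc S|\le 2^{nH}}\mbb P[K\in\mc S]\to0 .
\end{equation}
This property does not depend on the choice of the fixed target. It survives any change of the output distribution that vanishes in total variation.

\begin{lemma}\label{lem:good}
If $0<H<C_{UCR}$, there is an $H$-good sequence with $\log|\mc K|=O(n)$. Conversely, if an $H$-good sequence exists, then $C_{UCR}\ge H$.
\end{lemma}
\begin{proof}
Take an achievable $H_0>H$ and protocols along which $\alpha,\beta,\delta\to0$. Let $|\mc S|\le2^{nH}$ and $p=\mbb P[K\in\mc S]$. Then $H(K)\le1+pnH+(1-p)\log|\mc K|$, which gives $pn(H_0-\delta-H)\le1+n\beta$. Hence \eqref{eq:good} holds.

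Conversely, \eqref{eq:good} implies that the values with $P_K(k)\le2^{-nH}$ have total probability $p\to1$. Distribute them one by one among $\lceil2^{nH}\rceil$ bins, always choosing the lightest bin, and assign the other values arbitrarily. The former contribute at most $2^{1-nH}$ to any bin. The bin index therefore has entropy at least $p(nH-1+\log p)$ and satisfies Definition \ref{def:ucr}.
\end{proof}

The function $\Gamma$ is finite and non-decreasing. Running a protocol of block-length $\lfloor n/\lambda\rfloor$ within block-length $n$ shows that
\begin{equation}\label{eq:scale}
\Gamma(\lambda\bs R)\le\lambda\Gamma(\bs R),\qquad\lambda\ge1.
\end{equation}

\begin{definition}
Let $M^*(n,\epsilon)$ be the largest size of a code for $W_n$ with maximum error probability at most $\epsilon$. The capacity \cite{VH} and the optimistic capacity \cite{VVS} of $\bs W$ are
\[
C(\bs W)=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\log M^*(n,\epsilon)}n,\qquad
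\bar C(\bs W)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log M^*(n,\epsilon)}n .
\]
The vectors of these quantities over all links are denoted by $\bs C$ and $\bar{\bs C}$.
\end{definition}
The two capacities agree for DMCs, and also for many channels without a strong converse, such as finite mixtures of DMCs.

\begin{definition}
For a DMC $W:\mc T\to\mc Z$, let
\[
R^*(W)=\sup_{P_T}\ \min_{U:\,T-U-Z}I(T,Z;U),
\]
where $Z$ is the output for input $T$. The minimum is Wyner's common information; it is attained with $|\mc U|\le|\mc T||\mc Z|$ \cite{Wyner}.
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{thm:two}
Every network with $0<\bar C(\bs W_i)<\infty$ for all $i$ satisfies
\[
\Gamma(\bs C)\le C_{UCR}\le2\,\Gamma(\bar{\bs C}).
\]
If in addition there are only two terminals, or some target has no incoming link, then $C_{UCR}\le\Gamma(\bar{\bs C})$.
\end{theorem}

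\begin{theorem}\label{thm:sharp}
For every $\epsilon>0$ there is a network with three terminals and $\ell=1$, whose links are one DMC and two pipes, such that
\[
C_{UCR}\ge(2-\epsilon)\,\Gamma(\bs C)\quad\text{and}\quad\Gamma(\bs C)>0 .
\]
The same holds for a directed line of four terminals.
\end{theorem}

\begin{theorem}\label{thm:wyner}
Let $W$ be a DMC and $R\ge0$.
\begin{enumerate}
\item[(a)] If $R>R^*(W)$, replacing a link $W$ by a pipe of rate $R$ does not decrease the UCR capacity of any network.
\item[(b)] If $R<R^*(W)$, this replacement strictly decreases the UCR capacity of some acyclic network with at most five terminals and a suitable $\ell$, all of whose other links are pipes.
\end{enumerate}
\end{theorem}

Part (a) is a form of channel synthesis without shared randomness \cite{Cuff,BDHSW}. The new content is part (b): although the targets only have to agree, no rate below the cost of synthesis suffices. For the binary erasure channel with uniform input and erasure probability $p$, Wyner's common information is $1$ if $p\le1/2$ and the binary entropy of $p$ otherwise \cite{Cuff}. Thus $R^*=1$ for $p\le 1/2$, and $R^*/C\to\infty$ as $p\to1$.

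\begin{corollary}
If the capacity of a DMC is not attained by a zero-error code of length one, then in some network it yields a strictly larger UCR capacity than a pipe of the same capacity.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:wyner}, it suffices to rule out $R^*\le C$. In that case, for a capacity-achieving input $T$ there is a $U$ with $T-U-Z$ and
\[
I(T;Z)\ge I(T,Z;U)=I(T;Z)+I(T;U|Z)+I(Z;U|T).
\]
So $P_{U|T=t}=P_{U|T=t,Z=z}=P_{U|Z=z}$ whenever $P_{TZ}(t,z)>0$. This distribution is then constant on each connected component of the bipartite support graph of $P_{TZ}$. Hence $C=I(T,Z;U)$ is at most the logarithm of the number of components. Choosing one input from each component gives a zero-error code that attains $C$.
\end{proof}

\begin{remark}
The upper bounds of Theorem \ref{thm:two} can fail with $\bs C$ in place of $\bar{\bs C}$. Take a constant source and two parallel binary links. Let one be noiseless for even $n$ and useless for odd $n$, and the other the reverse. Then $\Gamma(\bs C)=0$, while $C_{UCR}\ge1$.
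\end{remark}

\section{Converse Proof of Theorem \ref{thm:two}}\label{sec:conv1}
The randomness in $K$ comes partly from the source and partly from channel noise and private randomness. We will show that pipes can reproduce either part on its own.

Fix $0<H<C_{UCR}$ and an $H$-good sequence from Lemma \ref{lem:good}. Fix $\lambda>1$ and put $\bs R=\lambda\bar{\bs C}$. We are going to prove
\begin{equation}\label{eq:goal}
H\le2\,\Gamma(\lambda\bs R),
\end{equation}
and $H\le\Gamma(\lambda\bs R)$ in the two special cases. The upper bounds then follow from \eqref{eq:scale} as $\lambda\downarrow1$.

\subsection{Change of Measure}
The converse in \cite{EWDB} follows \cite{TW} and conditions the joint distribution on an event of low information density. We change each channel instead, for all inputs at once, which keeps the links independent. The functional used below is familiar from the dual form of the meta-converse \cite{Matthews}.

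\begin{lemma}\label{lem:sub}
Suppose that a channel $W$ with finite alphabets has no code of size $M$ and maximum error probability at most $\epsilon$. Then there are a channel $\tilde W$ and a distribution $Q$ such that, for all $t,z$,
\[
\tilde W(z|t)\le\frac2\epsilon W(z|t),\qquad\tilde W(z|t)\le\frac{4M}{\epsilon^2}Q(z).
\]
\end{lemma}
\begin{proof}
Let $\eta=2M/\epsilon$ and $s(t,Q)=\sum_z\min\{W(z|t),\eta Q(z)\}$. For every input distribution $P$, Feinstein's lemma (see \cite{VH}) provides a code of size $M$ with maximum error probability at most
\[
\mbb P[W(Z|T)\le\eta P_Z(Z)]+M/\eta .
\]
The probability in this bound must exceed $\epsilon/2$, so $\sum_tP(t)s(t,P_Z)\ge\epsilon/2$. The function $\sum_tP(t)s(t,Q)$ is continuous, linear in $P$ and concave in $Q$. By the minimax theorem, one $Q$ satisfies $s(t,Q)\ge\epsilon/2$ for all $t$. Put $\tilde W(z|t)=\min\{W(z|t),\eta Q(z)\}/s(t,Q)$.
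\end{proof}

Since $R_i>\bar C(\bs W_i)$, the lemma yields, for a fixed $\epsilon>0$ and all large $n$, channels with $\tilde W_{i,n}\le(2/\epsilon)W_{i,n}$ and
\begin{equation}\label{eq:dom}
\tilde W_{i,n}(z|t)\le2^{nR_i}Q_{i,n}(z).
\end{equation}
Running the protocols over these channels multiplies the probability of any event by at most $(2/\epsilon)^r$. The sequence therefore remains $H$-good. From now on we use the channels $\tilde W_{i,n}$.

\subsection{Randomness Not Due to the Source}
Let $\bs X$ collect the source samples of all terminals.
\begin{claim}\label{cl:list}
There are sets $\mc L_{\bs x}$ of size at most $2^{n\Gamma(\bs R)+O(\sqrt n)}$, uniformly in $\bs x$, such that $\mbb P[K\in\mc L_{\bs X}]\to1$.
\end{claim}
\begin{proof}
We attribute the randomness of $K$ to the places where it arises and compare with cuts, in the spirit of \cite{VA2}. Put $d=m+r$ and $(O_1,\dots,O_d)=(\xi_1,\dots,\xi_m,Z_1,\dots,Z_r)$. Index $j$ belongs to the terminal that observes $O_j$.

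Form an acyclic graph on $[d]$. An arc of infinite capacity joins each index to the next index of the same terminal. For each link $i$, an arc of capacity $R_i$ leads to $m+i$ from the sender's last index before $m+i$. The last index of each target is a sink. A \emph{cut} is a set $\mc D\subseteq[d]$ that contains a sink and is entered by no infinite arc. Let $R(\mc D)$ be the total capacity of the arcs entering it.

The multi-source multicast theorem \cite{KM} states that independent messages of rates $\mu_j\ge0$, located at the vertices $j$, can be delivered to all sinks with arbitrarily small rate loss if
\begin{equation}\label{eq:cut}
\sum_{j\notin\mc D}\mu_j\le R(\mc D)\quad\text{for every cut }\mc D .
\end{equation}
Drawing the messages from private randomness, we see that \eqref{eq:cut} implies $\sum_j\mu_j\le\Gamma(\bs R)$.

Now condition on $\bs X=\bs x$, suppress $\bs x$ in the notation, and define
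\[
\rho_j=\log\frac{P(O_j|O^{j-1},K)}{P(O_j|O^{j-1})}.
\]
We have $\mbb E[2^{-\rho_j}]\le1$. Since $K$ is a function of $O^d$, we also have $\sum_j\rho_j=-\log P(K|\bs x)$.

A cut $\mc D$ contains all indices of some target, whose output is thus a function $\phi(O_{\mc D})$. Consequently,
\begin{equation}\label{eq:mart}
\mbb E\Big[2^{\sum_{j\notin\mc D}\rho_j}\mathbf 1[K=\phi(O_{\mc D})]\Big]
\le\sum_{o^d}\prod_{j\in\mc D}P(o_j|o^{j-1})\prod_{j\notin\mc D}P\big(o_j|o^{j-1},K=\phi(o_{\mc D})\big).
\end{equation}
The factors of the first product are the transition probabilities of the protocol. In the second, conditional distributions given null events are chosen arbitrarily.

If $j=m+i\in\mc D$ and the arc of link $i$ enters $\mc D$, bound the $j$th factor by \eqref{eq:dom}. Every other factor with $j\in\mc D$ depends only on coordinates in $\mc D$. The first product is therefore at most $2^{nR(\mc D)}$ times a probability distribution of $o_{\mc D}$. For fixed $o_{\mc D}$, the second product sums to one over the remaining coordinates. Hence \eqref{eq:mart} is at most $2^{nR(\mc D)}$.

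Apply Markov's inequality and average over $\bs x$. With probability tending to one, all targets agree, $\rho_j\ge-\sqrt n$ for all $j$, and $\sum_{j\notin\mc D}\rho_j\le nR(\mc D)+\sqrt n$ for all cuts. On this event, the numbers $\mu_j=\max\{\rho_j-d\sqrt n,0\}/n$ satisfy \eqref{eq:cut}. Indeed, if some $\mu_j$ with $j\notin\mc D$ is positive, then
\[
n\sum_{j\notin\mc D}\mu_j\le\sum_{j\notin\mc D}\rho_j+(d-1)\sqrt n-d\sqrt n\le nR(\mc D).
\]
It follows that $-\log P(K|\bs x)\le n\Gamma(\bs R)+d^2\sqrt n$. Let $\mc L_{\bs x}$ be the set of values of $K$ that obey this bound.
\end{proof}

\subsection{Randomness Due to the Source}
We simulate the links by rejection sampling, as in \cite{HJMR}. Let $\omega$ consist of one list of $\lceil n2^{nR_i}\rceil$ independent samples from $Q_{i,n}$ for each link. It is known to all terminals and independent of their initial views. On input $t$, the sender accepts a sample $z$ with probability $\tilde W_{i,n}(z|t)/(2^{nR_i}Q_{i,n}(z))$ and transmits the index of the first accepted sample, or an arbitrary index if there is none. The latter happens with probability at most $e^{-n}$, and for large $n$ the index fits into a pipe of rate $\lambda R_i$. Averaged over $\omega$, the new protocols are $H$-good and satisfy Claim \ref{cl:list}. It remains to fix $\omega$.

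If some target has no incoming link, let $K$ be its output. Then $K$ is independent of $\omega$. Fixing $\omega$ so that the disagreement probability vanishes gives $H\le\Gamma(\lambda\bs R)$.

In general, we may assume $H>\Gamma(\bs R)$. Let $0<H'<H-\Gamma(\bs R)$, and let $\mc S_\omega$ maximize $\mbb P[K\in\mc S|\omega]$ subject to $|\mc S|\le2^{nH'}$. The set
\[
\mc S^*=\big\{k:\ \mbb P[k\in\mc S_\omega]\ge2^{-n(H-H')}\big\}
\]
has at most $2^{nH}$ elements. Since $\bs X$ and $\omega$ are independent,
\begin{align*}
\mbb P[K\in\mc S_\omega]&\le\mbb P[K\in\mc S^*]+\mbb P[K\notin\mc L_{\bs X}]+\mbb E\big|(\mc L_{\bs X}\cap\mc S_\omega)\setminus\mc S^*\big|\\
&\le o(1)+2^{n\Gamma(\bs R)+O(\sqrt n)}\,2^{-n(H-H')}\to0 .
\end{align*}
We can therefore fix $\omega$ for each $n$ so that the resulting pipe protocols are $H'$-good. Thus $\Gamma(\lambda\bs R)\ge H-\Gamma(\bs R)$, which proves \eqref{eq:goal}.

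\subsection{Two Terminals}
Return to the channels $\tilde W_{i,n}$. Let the last link leave Terminal 1, and let $K$ be the output of that terminal. Write $X,Y$ for the entire source blocks of Terminals 1 and 2, and $A,B$ for their final views. Put $U_i=Z_i$ for $i<r$ and $U_r=(Z_r,K)$.

By \eqref{eq:dom}, link $i$ increases the mutual information between the views by at most $nR_i$. Also, \eqref{eq:good} gives $H(K)\ge nH-o(n)$. By Fano's inequality and the chain rule,
\begin{equation}\label{eq:views}
I(X;Y)+n\sum_iR_i\ge I(A;B)=I(K;B)+I(A;B|K)\ge nH-o(n)+I(X;Y|U^r).
\end{equation}

The conditional probability of $(\xi_1,\xi_2,z^i)$ given $(x,y)$ is a function of $(x,\xi_1,z^i)$ times a function of $(y,\xi_2,z^i)$. Hence $U_i-(X,U^{i-1})-Y$ if link $i$ leaves Terminal 1, and we then put $I_i=I(U_i;X|Y,U^{i-1})$. For the other links, exchange $X$ and $Y$. The same factorization and Fano's inequality give $H(K|Y,Z^r)=H(K|Y,\xi_2,Z^r)=o(n)$. Together with \eqref{eq:dom}, this shows $I_i\le nR_i+o(n)$ for all $i$. The Markov chains also yield $\sum_iI_i=I(U^r;X|Y)+I(U^r;Y|X)$. So \eqref{eq:views} can be written as
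\begin{equation}\label{eq:ext}
I(U^r;X,Y)+\sum_i(nR_i-I_i)\ge nH-o(n).
\end{equation}

Fix a large $n$ and take $N\to\infty$ independent copies of $(X,Y)$. We use round-by-round covering and binning \cite{Kaspi,MI}: under these Markov chains, for any $\delta>0$, sending $N(I_i+\delta)$ bits in round $i$ lets the terminals agree, with probability tending to one, on a sequence whose joint type with the sources is within $\delta$ of $P_{U^rXY}$. Any fixed sequence has such a joint type with probability at most $2^{-N(I(U^r;X,Y)-\delta')}$ for large $N$, where $\delta'\to0$ as $\delta\to0$.

Pipes of rates $\lambda R_i$ can carry these messages. Fill their remaining capacity with fresh private bits and append those bits to the output. Lemma \ref{lem:good} shows that $n\Gamma(\lambda\bs R)$ is at least the left-hand side of \eqref{eq:ext}. Letting $n\to\infty$ gives $H\le\Gamma(\lambda\bs R)$, as required.

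\section{Converse Proofs of Theorems \ref{thm:sharp} and \ref{thm:wyner}}\label{sec:conv2}
\subsection{The Source}
Let $\mc G$ be a finite abelian group and $\kappa=\log|\mc G|$. One source sample is built from three independent parts:
\begin{itemize}
\item a finite random variable $X$, which determines a set $\mc V(X)\subseteq\mc G$;
\item a uniform shift $S\in\mc G$;
\item a uniformly random table $F:\mc G\to\mc G$.
\end{itemize}
They determine the excerpt $E=(F(z+S))_{z\in\mc V(X)}$.

Terminal $\ms A$ observes $X$, Terminal $\ms B$ observes $S$, Terminal $\ms C$ observes $F$, and Terminal $\ms D$ observes $(X,E)$. The first link is a DMC from $\ms A$ to $\ms B$. When $X$ is sent uncoded, it produces an output in $\mc G$; let $\varepsilon$ be the probability that this output lies outside $\mc V(X)$. The next two links are pipes $\ms B\to\ms C$ and $\ms C\to\ms D$, which carry
\[
b_2=(1+\varepsilon)\kappa+3\qquad\text{and}\qquad b_3=b_2+\kappa
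\]
bits per source sample.

The idea is that $\ms D$ learns $S$ once $\ms B$ points $\ms C$ to a position $z+S$ with $z\in\mc V(X)$. The noisy link gives $\ms B$ a random such $z$, whose entropy then becomes common at no further cost. A pipe of the same capacity supplies a $z$ of smaller entropy. Private randomness cannot make up the difference, because the pointer already fills the link from $\ms B$. Pointer-based sources were used in \cite{BGGS} to study the number of rounds needed for CR generation.

In this section the DMC is replaced by a pipe. We consider block-length $n\ell$, so that there are $n$ source samples, and denote the first three messages by $M_1,M_2,M_3$. The following lemma shows that the table can reveal information about the shifts only through pointers. It is related in spirit to presampling for random oracles \cite{Unruh}.

\begin{lemma}\label{lem:pointer}
Let $Y$ and $M$ be finite random variables with $(F^n,M)-Y-(X^n,S^n)$ and $I(F^n;Y,M)\le n\sigma$. Put $\gamma=\log(e(1+\sigma))$. Then there is a function $J$ of $(X^n,S^n,Y)$ with $H(J)\le n\gamma$ and the following properties. The pair $(Y,J)$ determines a set $\mc B\subseteq[n]$ and elements $g_t\in\mc G$ with $g_t-S_t\in\mc V(X_t)$ for all $t\in\mc B$. Moreover, with $S_{\mc B}=(S_t)_{t\in\mc B}$,
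\[
I(S^n;E^n,M|X^n,Y)\le H(S_{\mc B}|X^n,Y,J)+n(\gamma+1).
\]
\end{lemma}
\begin{proof}
Fix an order on the positions $p=(t,g)\in[n]\times\mc G$ and write $F_p=F_t(g)$. Call $p$ \emph{valid} if $g-S_t\in\mc V(X_t)$, and \emph{outside} a set $\mc B\subseteq[n]$ if $t\notin\mc B$. Let
\[
\Delta(y)=n|\mc G|\kappa-H(F^n|M,Y=y),
\]
so that $\mbb E\Delta(Y)\le n\sigma$. For a fixed set $\mc B$ and a position $p$ outside it, define the weight
\[
w_{y,\mc B}(p)=\kappa-H(F_p|F_{\mc B},F_{<p},M,Y=y)\ge0 .
\]
Here $F_{\mc B}$ consists of the entire tables $F_t$, $t\in\mc B$, and $F_{<p}$ of the entries preceding $p$. By the chain rule, the weights sum to at most $\Delta(y)$.

Given $Y=y$, start with $\mc B=\emptyset$ and proceed in phases. If the valid positions outside $\mc B$ have total weight at most $n$, stop. Otherwise, test positions outside $\mc B$ until a valid one $(t,g)$ is found, set $g_t=g$, add $t$ to $\mc B$, and begin the next phase with the new weights. Always test a position of largest conditional probability of being valid, given $Y=y$, the earlier test results and the fact that the procedure has not stopped. Ties are broken by the fixed order.

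Under this conditioning, the valid weight exceeds $n$ and the total weight is at most $\Delta(y)$. Each test therefore succeeds with conditional probability at least $n/\Delta(y)$. At most $n$ phases contain a test. Let $J_i$ be the number of tests in phase $i$, with $J_i=0$ after stopping, and let $J=(J_1,\dots,J_n)$. Then $\mbb EJ_i\le\mbb E\Delta(Y)/n\le\sigma$. Comparison with the geometric distribution gives $H(J_i)\le\gamma$. The procedure can be replayed from $(Y,J)$, which thus determines the final $\mc B$ and the $g_t$.

Put $\Theta=(X^n,Y,J,S_{\mc B})$. It remains to show $I(S^n;E^n,M|\Theta)\le n$. The excerpts $E_{\mc B}$ are determined by $(F_{\mc B},\Theta)$, and the Markov chain gives $I(S^n;F_{\mc B},M|\Theta)=0$. Let $\mc A$ be the set of valid positions outside $\mc B$; its size is determined by $\Theta$. Then
\begin{align*}
I(S^n;E^n,M|\Theta)&\le I(S^n;E_{\mc B^c}|F_{\mc B},M,\Theta)\\
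&\le\kappa\,\mbb E|\mc A|-H(E_{\mc B^c}|F_{\mc B},M,X^n,S^n,Y).
\end{align*}
Fix a value $(x^n,s^n,y)$ of $(X^n,S^n,Y)$. The sets $\mc A$ and $\mc B$ are then fixed, $E_{\mc B^c}$ is a rearrangement of $(F_p)_{p\in\mc A}$, and $(F^n,M)$ has its conditional distribution given $Y=y$. By the chain rule and the stopping rule,
\[
\kappa|\mc A|-H\big((F_p)_{p\in\mc A}\big|F_{\mc B},M,Y=y\big)\le\sum_{p\in\mc A}w_{y,\mc B}(p)\le n .
\]
Averaging finishes the proof.
\end{proof}

In both networks below there are two targets. One is $\ms D$, with output $L$, and the other has output $K$. We will choose $Y$ such that
\begin{equation}\label{eq:markov}
(F^n,M_3)-Y-(X^n,S^n,K).
\end{equation}
Then $I(K;E^n,M_3|X^n,S^n,Y)=0$. Since $L$ is generated from $(X^n,E^n,M_3)$, Lemma \ref{lem:pointer} with $M=M_3$ gives
\begin{equation}\label{eq:master}
I(K;L)\le I(K;X^n,Y)+H(S_{\mc B}|X^n,Y,J)+n(\gamma+1).
\end{equation}
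By Fano's inequality, any asymptotic upper bound on $I(K;L)/(n\ell)$ also bounds the UCR capacity.

\subsection{The Network for Theorem \ref{thm:sharp}}
Let $\nu$ be a large integer, $q=2^\nu$, $N=2^{\nu^2}$ and $\mc G=\mbb Z_N\times\mbb Z_q$, so that $\kappa=\nu^2+\nu$. Let $X$ be a uniformly random function $\mbb Z_N\to\mbb Z_q$, and let $\mc V(x)=\{(a,x(a)):a\in\mbb Z_N\}$. On input $x$, the DMC outputs a uniform element of $\mc V(x)$. Its capacity is $\kappa-\log N=\nu$, and $\varepsilon=0$. We take $\ell=1$ and merge $\ms A$ and $\ms C$ into one terminal. The targets are $\ms B$ and $\ms D$.

\begin{claim}\label{cl:sharp}
As $\nu\to\infty$, we have $\Gamma(\nu,b_2,b_3)\le\kappa+O(\nu\log\nu)$.
\end{claim}
\begin{proof}
The initial views of $\ms A$ and $\ms B$ are independent, and they remain conditionally independent given $(M_1,M_2)$. So \eqref{eq:markov} holds with $Y=(X^n,M_1,M_2)$, and
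\[
I(K;X^n,Y)\le H(M_1,M_2)\le n(\nu+b_2).
\]
As $F^n$ is independent of $X^n$, we may take $\sigma=\nu+b_2+b_3$, so $\gamma=O(\log\nu)$. By \eqref{eq:master}, it suffices to show $H(S_{\mc B}|X^n,Y,J)\le n\,O(\nu\log\nu)$.

Let $\Omega=(M_1,M_2,J,\mc B)$. We have $H(J,\mc B)\le n(\gamma+1)$ and $X^n-M_1-(S^n,M_2)$. Therefore
\[
I(X^n;S^n,\Omega)\le n(\nu+\gamma+1),\qquad I(X^n;S^n|\Omega)\le n(\gamma+1).
\]
Put $\tilde S_t=S_t$ for $t\in\mc B$, and $\tilde S_t=g_t=0$ otherwise. Let $\tau$ be uniform on $[n]$ and independent of everything else, and let $U=(\tau,\Omega,\tilde S^{\tau-1})$. The $X_t$ are independent, and $g_t$ is a function of $(X^n,\Omega)$. The chain rule thus gives
\begin{equation}\label{eq:single}
I(X_\tau;U)\le\nu+\gamma+1,\qquad I(\tilde S_\tau;X_\tau,g_\tau|U)\le\gamma+1 .
\end{equation}
Call $(u,s)$ \emph{light} if $P(s|u):=\mbb P[\tilde S_\tau=s|U=u]\le1/q$, and let $\theta$ be the probability that $(U,\tilde S_\tau)$ is light. For each $u$, fewer than $q$ values are not light. Hence
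\begin{equation}\label{eq:theta}
\tfrac1nH(S_{\mc B}|X^n,Y,J)\le\tfrac1nH(\tilde S^n|\Omega)=H(\tilde S_\tau|U)\le1+\nu+\theta\kappa .
\end{equation}
If $\tau\notin\mc B$, then $U$ determines $\tilde S_\tau$. So lightness implies $\tau\in\mc B$, and thereby $g_\tau-\tilde S_\tau\in\mc V(X_\tau)$.

Define
\[
\psi(u,x,g)=\sum_{s:\,(u,s)\text{ light}}P(s|u)\,\mathbf 1[g-s\in\mc V(x)],
\]
and call $(u,x)$ \emph{bad} if $\psi(u,x,g)\ge q^{-1/2}$ for some $g$. For fixed $u,g$ and uniform $X$, the variable $q\psi(u,X,g)$ is a sum of independent terms in $[0,1]$, one for each $a\in\mbb Z_N$, and has mean at most one. Using $2^y\le1+y$ on $[0,1]$, we get $\mbb E\,2^{q\psi(u,X,g)}\le e$. By Markov's inequality and a union bound over $g$, the bad pairs have probability at most $2^{\kappa+2-\sqrt q}$ under $P_UP_{X_\tau}$.

Next consider the event that $(U,X_\tau)$ is not bad, $(U,\tilde S_\tau)$ is light and $g_\tau-\tilde S_\tau\in\mc V(X_\tau)$. It has probability at most $q^{-1/2}$ under $P_{UX_\tau g_\tau}P_{\tilde S_\tau|U}$. To both events we apply the data-processing bound $P(\mc E)\log(1/Q(\mc E))\le D(P\|Q)+1$. With \eqref{eq:single}, this yields
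\[
\theta\le\frac{\nu+\gamma+2}{\sqrt q-\kappa-2}+\frac{2(\gamma+2)}{\nu}=O\Big(\frac{\log\nu}\nu\Big).
\]
Substituting into \eqref{eq:theta} proves the claim.
\end{proof}
Separating $\ms A$ from $\ms C$ only restricts the protocols. The claim therefore also holds for the line $\ms A\to\ms B\to\ms C\to\ms D$.

\subsection{The Network for Theorem \ref{thm:wyner}(b)}
If $R<C(W)$, two terminals with a constant source and a single link suffice. We therefore assume $C(W)\le R<R^*(W)$. Choose an input $T$ such that Wyner's common information of $(T,Z)$ exceeds $R$. Then $I(T;Z)\le R<H(Z)$, so $H(Z|T)>0$.

Identify $\mc Z$ with a cyclic group. Let $\mc G=\mc Z^\ell$ and $X\sim P_T^\ell$. Let $\mc V(x)$ consist of the words whose joint type with $x$ is within $\ell^{-1/3}$ of $P_{TZ}$ in total variation. As $\ell\to\infty$,
\begin{equation}\label{eq:types}
\varepsilon\to0,\qquad\max_x|\mc V(x)|\le2^{\ell(H(Z|T)+o(1))}.
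\end{equation}
Keep $\ms A$ and $\ms C$ separate. Add a fifth terminal $\ms A'$ that observes $X$, and a last pipe $\ms B\to\ms A'$ that carries $2\kappa$ bits per source sample. The targets are $\ms A'$ and $\ms D$.

\begin{claim}\label{cl:wyner}
If the first link is a pipe of rate $R$, the UCR capacity is less than $H(T,Z)+\kappa/\ell$ for all large $\ell$.
\end{claim}
\begin{proof}
Suppose otherwise. For infinitely many $\ell$, there is then a protocol with $n=n(\ell)$ samples and
\[
I(K;L)\ge n(\ell H(T,Z)+\kappa-1).
\]
All limits below are taken along these $\ell$.

The table and the private randomness of $\ms C$ are independent of $(X^n,S^n,M_2,K)$. So \eqref{eq:markov} holds with $Y=M_2$, and we may take $\sigma=b_3$, which gives $\gamma=O(\log\ell)$. Moreover, $I(K;X^n,Y)\le n(\ell H(T)+b_2)$. Put $\hat Z_t=g_t-S_t$ for $t\in\mc B$, and $\hat Z_t=0$ otherwise. Since $b_2=\kappa+o(\ell)$, inequality \eqref{eq:master} gives
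\begin{equation}\label{eq:full}
H(\hat Z^n|X^n,Y,J)=H(S_{\mc B}|X^n,Y,J)\ge n\ell\big(H(Z|T)-o(1)\big).
\end{equation}
By \eqref{eq:types}, the left-hand side is at most $\mbb E|\mc B|\cdot\ell(H(Z|T)+o(1))$. As $H(Z|T)>0$, we conclude that $\mbb E|\mc B|/n\to1$. Furthermore, $\hat Z^n$ is a function of $(S^n,M_2,J)$, and $X^n-M_1-(S^n,M_2)$. Hence
\begin{equation}\label{eq:almost}
I(X^n;\hat Z^n|M_1)\le H(J)\le n\gamma .
\end{equation}

Write out $X^n$ and $\hat Z^n$ as strings $(T_i)$ and $(Z'_i)$ of $n\ell$ letters. Let $\tau$ be an independent uniform index in $[n\ell]$, and let $U=(\tau,M_1,T_{<\tau},Z'_{<\tau})$. Since $\hat Z_t\in\mc V(X_t)$ on $\mc B$ and $\mbb E|\mc B|/n\to1$, the distribution of $(T_\tau,Z'_\tau)$ tends to $P_{TZ}$.

Expand the left-hand side of \eqref{eq:almost} as $\sum_{i,j}I(T_i;Z'_j|M_1,T_{<i},Z'_{<j})$ and keep the terms with $i=j$. This gives
\[
I(T_\tau;Z'_\tau|U)\le\gamma/\ell\to0 .
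\]
On the other hand, \eqref{eq:full} and $H(M_1)\le n\ell R$ give
\[
H(T_\tau,Z'_\tau|U)=\frac1{n\ell}H(X^n,\hat Z^n|M_1)\ge H(T,Z)-R-o(1).
\]
By the support lemma, $U$ can be replaced by a variable with at most $|\mc T||\mc Z|+1$ values without changing these two quantities or the distribution of $(T_\tau,Z'_\tau)$. A convergent subsequence yields a $U$ with $T-U-Z$ and $I(T,Z;U)\le R$. This contradicts the choice of $T$.
\end{proof}

\section{Direct Proofs}\label{sec:direct}
\subsection{Direct Proof of Theorem \ref{thm:two}}
Let $0<\lambda<1$. On each link, use a code of size $\lfloor2^{n\lambda C(\bs W_i)}\rfloor$ with vanishing maximum error probability. This reproduces any protocol for pipes of rates $\lambda\bs C$ up to vanishing total variation. By Lemma \ref{lem:good} and \eqref{eq:scale}, $C_{UCR}\ge\Gamma(\lambda\bs C)\ge\lambda\Gamma(\bs C)$. Let $\lambda\uparrow1$.

\subsection{Direct Proof of Theorems \ref{thm:sharp} and \ref{thm:wyner}(b)}
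Consider the networks of Section \ref{sec:conv2} with the DMC in place. Terminal $\ms A$ sends each sample $X_t$ uncoded, and $\ms B$ receives $V_t\in\mc G$. Terminal $\ms B$ sends the sums $V_t+S_t$, together with a Slepian--Wolf bin index of $V^n$ of $3+\varepsilon\kappa$ bits per sample. Terminal $\ms C$ forwards this message and appends the entries $F_t(V_t+S_t)$. The two messages fit into $b_2$ and $b_3$ bits per sample.

For a generic sample, $\ms D$ can compute the list
\[
\{z\in\mc V(X):F(z+S)=F(V+S)\}.
\]
Given $V\in\mc V(X)$, this list contains $V$. Its expected size is then at most $1+\max_x|\mc V(x)|/|\mc G|\le2$, because $F$ is independent of $(X,V,S)$. It follows that
\[
H\big(V\,\big|\,X,E,F(V+S)\big)\le2+\varepsilon\kappa .
\]
By the Slepian--Wolf theorem, $\ms D$ recovers $V^n$, and hence $S^n$, with vanishing error probability.

In the network for Theorem \ref{thm:sharp}, $\ms B$ and $\ms D$ output $(V^n,S^n)$, which is uniform on $\mc G^{2n}$. Thus $C_{UCR}\ge2\kappa$, whether or not $\ms A$ and $\ms C$ are merged. Theorem \ref{thm:two} shows that $\Gamma(\bs C)>0$, and Claim \ref{cl:sharp} gives
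\[
\frac{C_{UCR}}{\Gamma(\bs C)}\ge2-O\Big(\frac{\log\nu}{\nu}\Big).
\]
This proves Theorem \ref{thm:sharp}.

In the network for Theorem \ref{thm:wyner}(b), $\ms B$ also sends $(V^n,S^n)$ to $\ms A'$. Both targets output the i.i.d.\ sequence $(X^n,V^n,S^n)$, whose entropy is $\ell H(T,Z)+\kappa$ per sample. By Lemma \ref{lem:good}, $C_{UCR}\ge H(T,Z)+\kappa/\ell$. Together with Claim \ref{cl:wyner}, this proves Theorem \ref{thm:wyner}(b).

\subsection{Proof of Theorem \ref{thm:wyner}(a)}
The input of the link need not be i.i.d., so we apply the soft-covering argument of \cite{Wyner,Cuff} to each input type. Let $3\delta=R-R^*(W)$, $\eta=2^{n(R^*(W)+\delta)}$ and $M=\lceil2^{n\delta}\eta\rceil$. For each type $P_T$, choose a minimizing $U$ with $|\mc U|\le|\mc T||\mc Z|$, and draw $\bs u_1,\dots,\bs u_M$ independently from $P_U^n$. For an input $\bs t$ of this type, the Markov chain $T-U-Z$ gives
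\[
\hat W(\bs z|\bs t):=\frac1M\sum_{j}\frac{P^n_{U|T}(\bs u_j|\bs t)}{P_U^n(\bs u_j)}P^n_{Z|U}(\bs z|\bs u_j)
=W^n(\bs z|\bs t)\,\frac1M\sum_j\Lambda(\bs u_j,\bs t,\bs z),
\]
where $\Lambda(\bs u,\bs t,\bs z)=P^n_{U|TZ}(\bs u|\bs t,\bs z)/P_U^n(\bs u)$. Each term of the last sum has mean one. Splitting it at the level $\eta$ and bounding the variance of the lower part, we obtain
\[
\mbb E\big\|\hat W(\cdot|\bs t)-W^n(\cdot|\bs t)\big\|_1\le2\,\mbb P\big[\Lambda(U^n,\bs t,Z^n)>\eta\,\big|\,T^n=\bs t\big]+\sqrt{\eta/M}.
\]
On the right, $\log\Lambda$ is a sum of independent terms with total mean $nI(T,Z;U)\le nR^*(W)$. Its variance is $O(n)$ uniformly in the type, since $p\log^2p$ is bounded on $[0,1]$ and $|\mc U|$ is bounded. By Chebyshev's inequality, the right-hand side tends to zero uniformly in $\bs t$. Normalizing $\hat W(\cdot|\bs t)$ at most doubles the distance.

The normalized channel can be implemented over the pipe with private randomness. The sender transmits the type and an index $j$ drawn with probability proportional to $P^n_{U|T}(\bs u_j|\bs t)/P^n_U(\bs u_j)$, or an arbitrary index if all these weights vanish. The receiver samples from $P^n_{Z|U}(\cdot|\bs u_j)$. For large $n$, the message fits into a pipe of rate $R$.

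In a given protocol, the distribution of the input to the link does not depend on how that link is implemented. We average over this distribution and fix the codebooks. The joint distribution of the outputs of the targets then changes by $o(1)$ in total variation. Thus $H$-good sequences remain $H$-good, and Lemma \ref{lem:good} gives the assertion.

\section{Conclusion}\label{sec:concl}
We compared noisy and noiseless links for UCR generation with free private randomness and a fixed order of transmissions. When the link capacities are positive, finite and equal to their optimistic versions, they determine the UCR capacity of two terminals exactly. For three or more terminals they determine it only up to a factor of two, and this factor cannot be improved. For a DMC, the pipe rate needed in the worst network is its largest Wyner common information. It remains open whether the factor two still holds when the number of rounds grows with the block-length, and what replaces $R^*(W)$ for channels with memory.

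\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. II. CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 1, 1998.
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.
\bibitem{EWDB} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``A general formula for uniform common randomness capacity,'' arXiv:2205.04594, 2022.
\bibitem{EWDBj} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Uniform common randomness generation over arbitrary point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 7, 2025.
\bibitem{VH} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 4, 1994.
\bibitem{KEM} R. Koetter, M. Effros, and M. M\'edard, ``A theory of network equivalence, Parts I and II,'' arXiv:1007.1033.
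\bibitem{JE} S. Jalali and M. Effros, ``Separation of source-network coding and channel coding in wireline networks,'' arXiv:1110.3559.
\bibitem{VA1} S. Venkatesan and V. Anantharam, ``The common randomness capacity of a pair of independent discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 1, 1998.
\bibitem{VA2} S. Venkatesan and V. Anantharam, ``The common randomness capacity of a network of discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{GMW} R. Garc\'ia-Patr\'on, W. Matthews, and A. Winter, ``Quantum enhancement of randomness distribution,'' arXiv:1610.05190.
\bibitem{KK} O. Kosut and J. Kliewer, ``Equivalence for networks with adversarial state,'' arXiv:1404.6701.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{HYAG} F. Haddadpour, M. H. Yassaee, M. R. Aref, and A. Gohari, ``When is it possible to simulate a DMC channel from another?'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013.
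\bibitem{survey} R. Ezzine, M. Wiese, W. Labidi, C. Deppe, and H. Boche, ``Common randomness: A key enabler of trustworthy 6G communication systems,'' arXiv:2609.18574, 2026.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{VVS} S. Vembu, S. Verd\'u, and Y. Steinberg, ``The source-channel separation theorem revisited,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, 1995.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{Matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 12, 2012.
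\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{MI} N. Ma and P. Ishwar, ``Some results on distributed source coding for interactive function computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 9, 2011.
\bibitem{BGGS} M. Bafna, B. Ghazi, N. Golowich, and M. Sudan, ``Communication-rounds tradeoffs for common randomness and secret key generation,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2019.
\bibitem{Unruh} D. Unruh, ``Random oracles and auxiliary input,'' in \emph{Proc. CRYPTO}, 2007.
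\end{thebibliography}
\end{document}
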